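# Ancestor Drift in Rank Cover Trees: Determining the Dimensional Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Rank Cover Tree (RCT) links each node of a hierarchy of random samples to its nearest neighbor one level up. A search retains a quota of nodes at each level, governed by a coverage parameter. The published analysis requires coverage of about $\delta^{\log_\phi h}$, where $\delta$ is the expansion rate, $h$ the height and $\phi$ the golden ratio. We ask how much coverage is really needed. For well-formed trees with sampling rate $2\le\Delta\le\delta$, on $n$ items without tied distances, the worst-case answer is $\delta^{\log_2\log_\Delta\delta\pm O(1)}$, up to a factor $O(\log n)$. The exponent therefore stops growing with the height, but it is bounded only if $\Delta\ge\delta^{\Omega(1)}$. The lower bound applies to every pruning rule, ordinal or metric, that consults only the current and higher levels. With $p$ parents per item, the same law holds with $p\Delta\le\delta$ in place of $\Delta$, provided that $p$ is bounded or exceeds a constant times $\log^2 n$. For Poisson data in high Euclidean dimension $D$, we also determine the threshold coverage up to a factor $e^{o(D)}$, under mild conditions on the height.

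**Index Terms**—Nearest neighbor search, expansion rate, Rank Cover Tree, lower bounds

## 1 Introduction

Many similarity search indices are built by sampling the data repeatedly and attaching each item to nearby items of the next sample. A query descends the hierarchy, keeping a few promising nodes at each level. Houle and Nett [1] analyzed a purely rank-based index of this kind, the Rank Cover Tree, in terms of the expansion rate $\delta$.

Their guarantee contains an unusual factor. A neighbor of the query can be found only if all of its ancestors are retained, and the ancestors drift away from the query. Bounding the drift by a Fibonacci recurrence gives $\delta^{\lfloor\log_\phi(\sqrt5\,h)\rfloor}$. At a constant sampling rate, this exponent grows without limit as the data set grows. The factor could be an artifact of the proof, a cost of ignoring numerical distances, or a property of the tree itself. The question has practical relevance, since in the experiments of [1] trees of height 8 and 16 lost to trees of height 3 and 4.

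We show that the golden ratio and the unlimited growth are artifacts, and that a superpolynomial dependence on $\delta$ is a property of the tree. All results concern well-formed trees, whose parents are exact nearest neighbors, and data without tied distances. The contributions are:

- **An upper bound.** For $2\le\Delta\le\delta$, coverage $O(\delta^{\log_2\log_\Delta\delta+4}\log n)$ gives exact $k$-NN results with high probability, at any height.
- **A lower bound that matches it up to an additive constant in the exponent.** Once $\log_\Delta\delta$ exceeds an absolute constant, there are data sets of size $n\ge\delta^{\log_2\log_\Delta\delta-14}$ on which coverage $n/\delta^6$ almost always fails. Other pruning rules fail as well, as long as they use no information from the levels below.
- **The effect of multiple parents.** With $p$ parents per item and $p\Delta\le\delta$, the exponent is at least $\log_2\log_{p\Delta}\delta-O(1)$. This is attained when $p$ is bounded or exceeds a constant times $\log^2n$.
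- **A sharp threshold for Poisson data in $\mathbb R^D$, as $D\to\infty$.** At $\Delta=2$, with a number of levels much larger than $D$ but subexponential in $D$, the threshold is $(D/(4\ln 2))^{D/2}e^{o(D)}$. The superpolynomial dependence thus appears even on uniform data.

To our knowledge, these are the first lower bounds on the coverage of the RCT, and the first improvement of the exponent in [1].

Section 2 reviews earlier work. Section 3 fixes notation and proves a rank inequality, and Section 4 describes the index. Section 5 contains the worst-case bounds, Section 6 treats uniform data, and Section 7 concludes.

## 2 Related Work

### 2.1 Sample Hierarchies and the Expansion Rate

The expansion rate is due to Karger and Ruhl [2]. Several structures achieve query cost polynomial in $\delta$, including their metric skip list (see [3] for recent improvements) and the Cover Tree [4], whose analysis was repaired by Elkin and Kurlin [5]. Our lower bound concerns hierarchies of nearest parents, and not the search problem as a whole.

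Hildrum, Kubiatowicz and Rao [6], building on Plaxton, Rajaraman and Richa [7], search a sample hierarchy in linear space and logarithmic time. Tschopp and Diggavi [8] give a comparison-based hierarchy whose sampling rate is twice the disorder constant. The idea of tying the sampling rate to the dimension, so that the scales of successive levels separate, belongs to this line of work. We determine what is lost at smaller rates.

Multiple parents were introduced in the SASH [9], a heuristic precursor of the RCT. Our multi-parent index models this feature only. The SASH itself also has disjoint levels, approximate parents and a cap on degrees.

### 2.2 Random Euclidean Data

Lines of nearest ancestors in Poisson processes have been studied in fixed dimension by Tchoumatchenko and Zuyev [10] and by Aldous [11]. Prokhorenkova and Shekhovtsov [12] give sufficient beam widths for neighborhood graphs on uniform data, and Bhamidi et al. [13] study greedy navigation in layered graphs over point processes. These last two searches can move within a level, which an RCT search cannot.

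## 3 Preliminaries

### 3.1 Ranks and the Expansion Rate

Let $S$ be a set of $n\ge2$ items in a space with metric $d$, and let $q$ be a query. Write $B(x,R)=\{y\in S: d(x,y)\le R\}$. For every $x\in S\cup\{q\}$, we assume that the distances from $x$ to the items are distinct, and that
$$|B(x,2R)|\le\delta\,|B(x,R)|\quad\text{whenever }B(x,R)\neq\emptyset,$$
where $\delta\ge2$. Unlike [1], we assume nothing about the expansion of samples of $S$. The *rank* of $y$ from $x$ is $\rho(x,y)=|B(x,d(x,y))|$.

The following lemma replaces repeated use of the rank triangle inequality of [1]. It handles a whole chain at once, and charges less for steps of low rank.

**Lemma 1 (Rank Chain Inequality).** *Let $u_{-1}=q$ and $u_0,\dots,u_a\in S$. Suppose that $K\ge1$ and integers $t_0,\dots,t_a\ge0$ satisfy*
$$\rho(u_{i-1},u_i)\le K\delta^{-t_i}\ \ (0\le i\le a),\qquad \sum_i2^{-t_i}\le\tfrac23 .$$
*Then $\rho(q,u_i)\le K$ for all $0\le i\le a$.*

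**Proof.** We may assume $K<n$. Let $R>0$ be the distance from $q$ to the item of rank $\lfloor K\rfloor+1$, and put $x_i=d(q,u_i)$. The ball of radius $2^{t_i}d(u_{i-1},u_i)$ about $u_{i-1}$ has at most $K$ items. The ball of radius $x_{i-1}+R$ about $u_{i-1}$ contains $B(q,R)$, and so has more than $K$. Hence $d(u_{i-1},u_i)<2^{-t_i}(x_{i-1}+R)$, and
$$x_i+R\le(1+2^{-t_i})(x_{i-1}+R).$$
Since $x_{-1}=0$, we obtain $x_i+R\le e^{2/3}R<2R$. Thus $x_i<R$. □

### 3.2 Level Sets

Fix a sampling rate $\Delta\ge2$. Let $L_0=S$, and form $L_{j+1}$ by keeping each item of $L_j$ independently with probability $1/\Delta$. The *height* $h$ is the number of nonempty levels, and $\lambda(v)$ is the highest level containing $v$. Ranks within $L_j$ are written $\rho_j$. For a fixed $c>0$, put $\Lambda=(c+5)\ln n$.

**Lemma 2.** *With probability at least $1-n^{-c}$, the following hold for all $x\in S\cup\{q\}$ and $j\ge0$.*

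*(a) If $\Lambda\Delta^j\le n$, some item of rank at most $\Lambda\Delta^j$ from $x$ lies in $L_j$.*

*(b) For every $K$, at most $6\max\{K\Delta^{-j},\Lambda\}$ items of rank at most $K$ from $x$ lie in $L_j$.*

**Proof.** By monotonicity, it suffices to consider $j\le\lceil\log_2n\rceil$ and integers $K\le n$. Each of the at most $n(n+1)$ instances of (a) fails with probability at most $e^{1-\Lambda}$. For (b) we use the Chernoff bound $\Pr[X\ge y]\le2^{-y}$, valid for binomial $X$ and $y\ge6\mathsf E[X]$. Each of the at most $n^2(n+1)$ instances then fails with probability at most $2^{-6\Lambda}$. The sum is below $n^{-c}$. □

## 4 The Index and Its Search

The *well-formed RCT with $p$ parents* has a node for each item at each level containing it. If $v\in L_{j+1}$, the only parent of its level-$j$ node is its own copy at level $j+1$. If $\lambda(v)=j$, the parents are the $p$ items of $L_{j+1}$ nearest to $v$, or all of $L_{j+1}$ if it has fewer. An artificial root is the parent of the top level. The case $p=1$ is the tree of [1].

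A search starts at the root. At each level $j$ it visits the children of the cover set $V_{j+1}$ and retains a subset $V_j$ of them. *RCT search* retains the $\lfloor k_j\rfloor$ children closest to $q$, or all of them if there are fewer, where
$$k_j=\omega\max\{k/\Delta^j,1\}$$
and $\omega$ is the *coverage*. It reports the $k$ closest members of $V_0$.

More generally, a search is *top-down* if $V_j$ is determined by $q$, the sets $L_j,L_{j+1},\dots$, the distances within $L_j\cup\{q\}$, and independent random bits. This includes RCT search, as well as arbitrary numerical tests on those distances. It excludes rules that read stored summaries of subtrees.

## 5 Analysis

We prove two theorems in this section.

**Theorem 1.** *Let $g\ge1$ be the largest integer with $\Delta^{g-1}\le\max\{1,p/(6\Lambda)\}$, and put*
$$m=\lceil\log_{\Delta^g}\delta\rceil,\qquad \tau=\left\lceil\log_2\left(\tfrac32\min\{h,2m+1\}\right)\right\rceil .$$
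*With probability at least $1-n^{-c}$, RCT search on the well-formed index returns the exact $k$ nearest neighbors of $q$, for every $k$ and every*
$$\omega\ge\max\{6\Lambda,p\}\,\delta^{\tau}.$$
*If $p=1$, on the same event it visits $O(\omega\delta\Delta\Lambda(k+h))$ nodes.*

**Theorem 2.** *Suppose that $\mu=\log_{p\Delta}\delta$ exceeds a sufficiently large absolute constant. There is a set $S$ of $n\ge\delta^{\log_2\mu-14}$ items, with a random metric that almost surely has no ties and has expansion rate at most $\delta$, such that the following holds. For every $q\in S$, every top-down search of the well-formed index whose cover sets have size at most $n/\delta^6$ satisfies*
$$\Pr[q\in V_0]\le2^{-\Omega(\mu)}.$$

In Theorem 2 the nearest neighbor of the query is the query itself. By averaging, each such search has one fixed metric on which its success probability, for a uniformly chosen $q\in S$, is $2^{-\Omega(\mu)}$.

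The two exponents can be compared as follows, for $\mu\ge1$:

- If $p=1$, then $\tau\le\log_2\mu+4$.
- If $p$ is bounded, then $m=O(\mu)$.
- If $p\ge36\Lambda^2$, then $\Delta^g\ge\max\{\Delta,\sqrt p\}\ge(p\Delta)^{1/3}$, and again $m=O(\mu)$.

Since $p\le\delta$, the theorems agree in each case up to an additive constant in the exponent and a factor $O(\log n)$.

### 5.1 The Upper Bound

**Proof of Theorem 1.** Assume the conclusions of Lemma 2, and let $u_0$ be one of the $k$ nearest neighbors of $q$. For $a\ge1$ with $L_{ag}\ne\emptyset$, let $u_a$ be the item of $L_{ag}$ nearest to $u_{a-1}$. By Lemma 2(a),
$$\rho(u_{a-1},u_a)\le\Lambda\Delta^{ag}.\tag{1}$$
Put $v_0=u_0$. For $(a-1)g<j\le ag$, put $v_j=u_{a-1}$ if $u_{a-1}\in L_j$, and $v_j=u_a$ otherwise.

We first check that $v_j$ is a parent of $v_{j-1}$. If the two items differ, then $v_{j-1}=u_{a-1}$ has level $j-1$, and $v_j=u_a$. For $g=1$, this is the nearest parent. For $g>1$, inequality (1) and Lemma 2(b) give $\rho_j(u_{a-1},u_a)\le6\Lambda\Delta^{g-1}\le p$.

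Next, fix $a$ and apply Lemma 1 with
$$K=\delta^\tau\max\{k,\Lambda\Delta^{ag}\},\qquad t_0=\tau,\qquad t_i=\tau+\lfloor(a-i)/m\rfloor\quad(1\le i\le a).$$
The rank conditions follow from $\rho(q,u_0)\le k$, from (1), and from $\Delta^{gm}\ge\delta$. Also
$$\sum_i2^{-t_i}\le2^{-\tau}\min\{h,2m+1\}\le\tfrac23 .$$
Hence $\rho(q,v_j)\le K$ for $(a-1)g<j\le ag$, and Lemma 2(b) gives
$$\rho_j(q,v_j)\le6\delta^\tau\max\{k\Delta^{-j},\Lambda\Delta^{g-1}\}\le k_j .$$
Thus $v_j$ is retained whenever it is visited. The same is true of $v_0$.

Finally, let $a$ be the first index with $L_{ag}=\emptyset$. Then $n<\Lambda\Delta^{ag}$, so each level above $(a-1)g$ has at most $6\Lambda\Delta^{g-1}\le\omega$ nodes and is retained in full. Therefore $v_{(a-1)g}$ is visited, and the search follows the path down to $u_0$.

For the cost, let $p=1$, and let $y\in L_j$ be a child of $v\in L_{j+1}$. Since $B(v,d(v,y))\subseteq B(y,2d(v,y))$, we have
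$$\rho(v,y)\le\delta\rho(y,v)\le\delta\Lambda\Delta^{j+1}.$$
By Lemma 2(b), $v$ has at most $6\delta\Lambda\Delta$ children. The root has at most $6\Lambda\Delta$, because $n<\Lambda\Delta^h$. The quotas sum to at most $\omega(2k+h)$. □

### 5.2 A Slowly Growing, Rapidly Mixing Space

For the lower bound, it is not enough that an ancestor lies far from the query. A search may retain a distant node, by design or because it has seen nothing closer. We need the ancestors to be unpredictable. We therefore build a graph whose balls grow by at most a factor $\delta$ per doubling, but on which a walk of $O(\mu)$ steps spreads over $\delta^{\log_2\mu-O(1)}$ vertices.

Put
$$w=\lceil\log_2(p\Delta)\rceil,\qquad b=\left\lfloor\frac{\log_2\delta}{w}\right\rfloor,\qquad r=\lfloor b/200\rfloor,\qquad T=\lfloor\log_2r\rfloor-1 .$$
Then $\mu/2-1\le b\le\mu$, $\;2^{wb}\le\delta$, $\;2^{T+1}\le r$, and $T\ge\log_2\mu-11$. For $2\le t\le T$ define
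$$s_t=2^t-2,\qquad\gamma_t=10\cdot2^{(t+T)/2},\qquad\beta_t=\lfloor2^{-t}(b-\gamma_t)\rfloor,\qquad A_t=2^{\beta_t}.$$
Since $\gamma_t\le b/40$, we have $\beta_2\ge b/6$ and $\beta_t\ge390\cdot2^{T-t}$. In particular, $\sum_t1/A_t\le1/2$.

A *block of type $t$* is a string of $s_t$ symbols from an alphabet of size $A_t$. An item consists of $w$ blocks of each type, and $S$ is the set of all items. Let $d_0(x,y)$ be the maximum, over the blocks, of the Hamming distance between $x$ and $y$ in that block. For $x\ne y$, set
$$d(x,y)=d_0(x,y)+\eta_{xy},$$
where the $\eta_{xy}=\eta_{yx}$ are independent and uniform on $[1/8,1/4]$. This is a metric, and almost surely it has no ties.

**Lemma 3.** *We have $\delta^{T-3}\le n\le2^{wbT}$, and $d$ has expansion rate at most $\delta$.*

**Proof.** Here $\log_2n=w\sum_ts_t\beta_t$, and
$$(1-2^{1-t})b-\gamma_t-2^t\le s_t\beta_t\le b .$$
Since $\sum_t(\gamma_t+2^t)\le37\cdot2^T\le b/10$, it follows that
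$$wbT\ge\log_2n\ge wb(T-2.1)\ge w(b+1)(T-3)\ge(T-3)\log_2\delta .$$

For an integer $z\ge0$, let $v_t(z)$ be the size of a Hamming ball of radius $z$ in a block of type $t$, and put $v(z)=\prod_tv_t(z)$. A $d_0$-ball of radius $z$ has $v(z)^w$ items. Given $R\ge0$, let $z=\max\{0,\lfloor R-1/4\rfloor\}$. Then $B(x,R)$ contains the $d_0$-ball of radius $z$, and $B(x,2R)$ lies within the $d_0$-ball of radius $2z+2$. It therefore suffices to prove $v(2z+2)\le2^bv(z)$.

This is trivial if $z\ge s_T$. Otherwise, let $a$ be the least type with $s_a>z$, so that $2z+2\le2^{a+1}$. For $1\le y\le s$ we have $\binom sy\le(es/y)^y\le2^{2\sqrt{ys}}$. Hence, for all integers $y\ge0$,
$$A_t^{\min\{y,s_t\}}\le v_t(y)\le2^{2\sqrt{ys_t}}A_t^{\min\{y,s_t\}}.$$
Also $\sum_t2\sqrt{(2z+2)s_t}\le\gamma_a$. The difference $\min\{2z+2,s_t\}-\min\{z,s_t\}$ vanishes for $t<a$, and $\beta_t\le2^{-t}(b-\gamma_a)$ for $t\ge a$. Consequently
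$$\log_2\frac{v(2z+2)}{v(z)}\le\gamma_a+(b-\gamma_a)\sum_{t=2}^T2^{-t}\big(\min\{2z+2,s_t\}-\min\{z,s_t\}\big).$$
With $s_1=0$, we have $\min\{2z+2,s_t\}=2\min\{z,s_{t-1}\}+2$. The sum therefore telescopes, and is at most $\sum_{t\ge2}2^{1-t}\le1$. The right-hand side is at most $b$. □

Call two items *adjacent* if $d_0=1$, and let $\Gamma(x)$ be the set of items adjacent to $x$. Its size $N_0$ does not depend on $x$. A *move* selects, in every block, one position and one symbol to write there. Every step to an adjacent item is realized by a move, and the number of moves is $N=\prod_t(s_tA_t)^w$.

We have $N_0+1=\prod_t(1+s_t(A_t-1))^w\ge2^{-w}N$. Together with $\beta_2\ge b/6$ and the case $z=0$ above, this gives
$$2^{wb/6}\le N_0\le\delta,\qquad N\le2^{w+1}N_0.\tag{2}$$

**Lemma 4.** *The walks of length $r$ from $q$ can be divided into typical and atypical walks so that at most $(2e^{-4})^{wr}N^r$ are atypical, and at most $N^r\delta^4/n$ typical walks end at any given item.*

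**Proof.** For a sequence of $r$ moves, let $F$ be the sum, over all blocks, of the fraction of positions never selected. Call a walk typical if it is realized by some sequence with $F<4w$.

Fix a set of positions occupying fractions $\theta_1,\theta_2,\dots$ of the blocks. The proportion of sequences avoiding it is $\prod_i(1-\theta_i)^r\le e^{-r\sum_i\theta_i}$. There are at most $2^{w\sum_ts_t}\le2^{wr}$ sets of positions. So the proportion of sequences with $F\ge4w$ is at most $2^{wr}e^{-4wr}$, which proves the first claim.

Now fix the positions selected by the $r$ moves, with $F<4w$, and choose the symbols uniformly. The endpoint is uniform on a set of at least $n2^{-bF}\ge n/\delta^4$ items, because $s_t\beta_t\le b$. This proves the second claim. □

### 5.3 The Lower Bound

**Proof of Theorem 2.** Lemma 3 gives the size and the expansion rate. Let $J$ be the largest integer with $\Delta^J\le2^{wb/12}$, so that $\Delta^J\ge2^{wb/12-w}$. Call the leveling *regular* if
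$$|\Gamma(x)\cap L_i|\ge\tfrac12N_0\Delta^{-i}\quad\text{for all }x\in S\text{ and }i\le J.$$
By (2) and the Chernoff bound, regularity fails with probability at most $nJ\exp(-2^{wb/12}/8)=2^{-\Omega(\mu)}$.

Fix a regular leveling and an item $x$ with $\lambda(x)<J$. The set $\Gamma(x)\cap L_{\lambda(x)+1}$ has at least $p$ members, and the parents of $x$ are the $p$ members $y$ with the smallest $\eta_{xy}$. Each pair is consulted only by its endpoint of lower level. These parent sets are therefore independent and uniformly distributed. By (2), with $\kappa=2^{4w}$,
$$\Pr[y\text{ is a parent of }x\mid\text{leveling}]\le\frac{2p\Delta^{\lambda(x)+1}}{N_0}\le\frac{\kappa\,\Delta^{\lambda(x)}}{N}.\tag{3}$$

An *ascent* is a sequence of distinct items $q=y_0,y_1,\dots,y_\ell$ in which each is a parent of the preceding one. Its levels strictly increase. Fix a walk $y_0,\dots,y_\ell$ with distinct vertices, and integers $l_0<\dots<l_{\ell-1}<i\le J$. Since $\Pr[\lambda(y)=l]\le\Delta^{-l}$, inequality (3) gives
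$$\Pr\big[\text{regular},\ \lambda(y_a)=l_a\ (a<\ell),\ y_\ell\in L_i,\ \text{the walk is an ascent}\big]\le\Delta^{-i}(\kappa/N)^\ell.\tag{4}$$

If $q\in V_0$, tracing the search backwards yields an ascent to the top level with $y_a\in V_{\lambda(y_{a-1})+1}$ for every $a\ge1$. On a regular leveling this ascent reaches $L_J$, and until then it is a walk. One of the following three events must then occur. We bound the probability of each jointly with regularity.

*(A) Some ascent first enters $L_J$ after $\ell<r$ steps.* There are at most $N^\ell$ walks and $\binom J\ell$ level sequences. By (4), and since $5/4\le\Delta^{1/3}$, the probability is at most
$$\Delta^{-J}\sum_{\ell<r}\binom J\ell\kappa^\ell\le\Delta^{-J}(4\kappa)^r(5/4)^J\le2^{6wr}\Delta^{-2J/3}\le2^{w(1-b/40)}.$$

*(B) Some atypical walk of length $r$ is an ascent with $\lambda(y_{r-1})<J$.* Apply (4) with $i=\lambda(y_{r-1})+1$. For each $i$ there are $\binom{i-1}{r-1}$ level sequences, and
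$$\sum_{i\ge r}\binom{i-1}{r-1}\Delta^{-i}=(\Delta-1)^{-r}\le1 .$$
By Lemma 4, the probability is at most $\kappa^r(2e^{-4})^{wr}=(32e^{-4})^{wr}\le0.6^r$.

*(C) Some typical walk of length $r$ is an ascent with $y_r\in V_i$, where $i=\lambda(y_{r-1})+1\le J$.* Fix $i$, and condition on the sets $L_i,L_{i+1},\dots$, on the distances within $L_i\cup\{q\}$, and on the random bits of the search. This fixes $V_i$. By Lemma 4, at most $|V_i|N^r\delta^4/n\le N^r/\delta^2$ typical walks end in it.

For such a walk to qualify, $y_1,\dots,y_{r-1}$ must be distinct and lie outside $L_i\cup\{q\}$. Their levels are then still independent, and each equals a given $l<i$ with probability
$$\Delta^{-l}\,\frac{1-\Delta^{-1}}{1-\Delta^{-i}}\le\Delta^{-l}.$$
None of the perturbations at these vertices has been revealed, so (3) still applies to them independently. We bound the probability of the first step by 1. Each walk and level sequence thus contributes at most $(\kappa/N)^{r-1}$.

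We now remove the conditioning and sum over $i$. There are at most $2^J$ level sequences in all, and $N\le\kappa\delta$ by (2). The probability is at most
$$\frac{2^JN\kappa^{r-1}}{\delta^2}\le\frac{2^J\kappa^r}{\delta}\le\delta^{1/12+1/50-1}\le\delta^{-1/2}.$$

Each of the three bounds is $2^{-\Omega(\mu)}$. □

The same cover sizes also fail on arbitrarily large data sets. Take copies of $S$ indexed by the binary strings of any fixed length. If the highest bit in which two indices differ is in position $\ell\ge1$, place the copies at $d_0$-distance $4^\ell(s_T+1)$, and perturb as before. The new scales expand by at most a factor of 2, and the ascents considered above never leave the copy containing $q$.

## 6 Evaluation on Uniform Data

The space of Section 5.2 was designed to be difficult. We now evaluate the single-parent RCT analytically on uniform Euclidean data, where the volume ratio $2^D$ plays the role of $\delta$.

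### 6.1 Model and Results

Let $\nu$ be volume in $\mathbb R^D$, scaled so that a ball of radius $R$ has volume $R^D$. Let $L_0$ be a Poisson process of intensity 1 with respect to $\nu$, leveled as before, and let $q=0$. Write $u_0$ for the nearest neighbor of $q$, and $u_j$ for its ancestor in $L_j$. We consider levels $0,\dots,H$, and define
$$\sigma_j^2=\Delta^{-2j/D}+\Big(1-\frac1\Delta\Big)\sum_{i=0}^{j-1}\Delta^{-2i/D},\qquad\sigma=\sigma_H .$$
For $D\ge2$ we have $1=\sigma_0\le\sigma_1\le\dots\le\sigma$.

**Theorem 3.** *Fix $0<\varepsilon<1$. Let $D\to\infty$, with $\Delta\ge2$ and $H\ge1$ depending on $D$ so that $\ln H=o(D)$ and $H\Delta\to\infty$.*

*(a) If $\omega\ge((1+\varepsilon)\sigma)^D$, then with probability $1-o(1)$ we have $\rho_j(q,u_j)\le\omega$ for all $j\le H$. RCT search started from the $\lfloor\omega\rfloor$ nodes of $L_H$ nearest to $q$ then finds $u_0$.*

*(b) If $\omega\le((1-\varepsilon)\sigma)^D$, then any set of at most $\omega$ nodes of $L_H$, chosen using only $L_H,L_{H+1},\dots$ and independent random bits, contains $u_H$ with probability $o(1)$.*

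Substituting into $\sigma$ gives the following thresholds.

| Sampling rate | Levels (with $\ln H=o(D)$) | Threshold coverage, up to $e^{o(D)}$ |
|---|---|---|
| $\Delta=2$ | $H/D\to\infty$ | $(D/(4\ln2))^{D/2}$ |
| $\Delta\to\infty$, $\Delta=e^{o(D)}$ | $H$ fixed | $(H+1)^{D/2}$ |
| $\Delta=a^D$, $a>1$ fixed | $H\to\infty$ | $(a^2/(a^2-1))^{D/2}$ |

As powers of $2^D$, the first two rows have exponents $\frac12\log_2D-O(1)$ and $\frac12\log_2(H+1)$. To leading order, these are half the exponents of Theorem 1.

A node has $\Delta$ children on average, so $\Delta\omega$ is a natural measure of the work per level. In the last row, this product is $(a^4/(a^2-1))^{D/2}e^{o(D)}$ at the threshold. It is smallest at $\Delta=2^{D/2}$, where it equals $2^{D+o(D)}$.

### 6.2 Proofs

We compare the ancestors with the *ideal walk* $X_{-1}=0$, $X_i=X_{i-1}+\xi_iY_i$. Here $\xi_0=1$, the other $\xi_i$ are Bernoulli with mean $1-1/\Delta$, and
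$$Y_i=(\Delta^iE_i)^{1/D}\,\Theta_i,$$
where $E_i$ is standard exponential and $\Theta_i$ is a uniform unit vector. All of these variables are independent. The density of $Y_i$ with respect to $\nu$ is $\Delta^{-i}\exp(-\Delta^{-i}|y|^D)$.

For a sequence $x_{-1}=0,x_0,x_1,\dots$, let $O_i$ be the union, over $0\le a\le i$, of the open balls with center $x_{a-1}$ and radius $|x_a-x_{a-1}|$.

**Lemma 5.** *Given $u_0,\dots,u_i$, the set $L_i\setminus\{u_i\}$ is a Poisson process of intensity $\Delta^{-i}$ on the complement of $O_i$. The total variation distance between $(u_0,\dots,u_H)$ and $(X_0,\dots,X_H)$ is at most $H^2(2^{-D}+e^{-D/32})$.*

**Proof.** Revealing the nearest point of a Poisson process leaves a Poisson process outside the ball searched. This gives the first claim for $i=0$, and $u_0$ has the law of $Y_0$.

Assume the claim for $i-1$. With probability $1/\Delta$, the point $u_{i-1}$ survives into $L_i$, and nothing else is revealed. Otherwise, $u_i$ is the point nearest to $u_{i-1}$ of a Poisson process of intensity $\Delta^{-i}$ outside $O_{i-1}$. In both cases the claim follows for $i$. In the second case, the density of $u_i$ at $y\notin O_{i-1}$ is
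$$\Delta^{-i}\exp\big(-\Delta^{-i}\,\nu(C\setminus O_{i-1})\big),$$
where $C$ is the ball about $u_{i-1}$ with $y$ on its boundary. This is at least the ideal density. The total variation distance is therefore at most the probability that $X_i\in O_{i-1}$ for some $i$.

Consider the first such $i$, and suppose that $X_i$ lies in the ball of step $a<i$. Rescale this ball to radius 1. Then $X_{i-1}$ is at distance $x\ge1$ from its center. Let $y$ be the rescaled length of $Y_i$. We have $\Pr[y<1/2]\le\Pr[E_i<2^{-D}E_a]\le2^{-D}$.

If $y\ge1/2$, entering the ball requires the component of $\Theta_i$ toward its center to exceed
$$\frac{x^2+y^2-1}{2xy}\ge\frac14 .$$
For $y\ge1$, this inequality follows from $x^2+y^2-1\ge2xy-1\ge xy$. For $1/2\le y\le1$, it follows from $y^2\ge y/2$ and $x^2-1\ge(x-1)y/2$. The corresponding spherical cap has probability at most $e^{-D/32}$. Summing over the pairs $a<i$ completes the proof. □

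**Lemma 6.** *Under the assumptions of Theorem 3, for each fixed $\gamma>0$, with probability $1-o(1)$,*
$$|X_j|\le(1+\gamma)\sigma\Delta^{j/D}\ \ \text{for all }j\le H,\qquad|X_H|\ge(1-\gamma)\sigma\Delta^{H/D}.$$

**Proof.** Let $\ell_i=\xi_i|Y_i|$ and $\Sigma_j=\sum_{i\le j}\ell_i^2$, and fix an arbitrarily small $\theta>0$. Since $\ln H=o(D)$, with probability $1-o(1)$ all the $E_i^{2/D}$ lie within $1\pm\theta$. Then $\Delta^{-2j/D}\Sigma_j$ is within a factor $1\pm\theta$ of
$$Q_j=\sum_{i\le j}\xi_i\Delta^{-2(j-i)/D}.$$
This sum has mean $\sigma_j^2$. Its weights are at most 1, and their total is at most $2\sigma^2$.

We claim that, with probability $1-o(1)$, all $Q_j\le(1+\theta)\sigma^2$ and $Q_H\ge(1-\theta)\sigma^2$. By passing to subsequences, it suffices to treat two cases.

- If $\Delta\to\infty$, then $Q_j\le\sigma^2/(1-1/\Delta)$ always, and $\operatorname{Var}Q_H\le2\sigma^2/\Delta=o(\sigma^4)$.
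- If $\Delta$ is bounded, then $H\to\infty$ and $\sigma^2=\Omega(\min\{H,D\})$. Hoeffding's inequality gives $\Pr[|Q_j-\sigma_j^2|>\theta\sigma^2]\le2e^{-\theta^2\sigma^2}=o(1/H)$.

Now condition on the lengths $\ell_i$. The inner products $\langle\Theta_a,\Theta_i\rangle$, $a<i$, are uncorrelated, with mean 0 and variance $1/D$. So $|X_H|^2$ has mean $\Sigma_H$ and variance at most $2\Sigma_H^2/D$. Chebyshev's inequality gives the lower estimate.

For the upper estimate, write $\Theta_i=G_i/|G_i|$ with standard Gaussian vectors $G_i$. Then $X_j$ is the conditional expectation of $\sum_{i\le j}\ell_iG_i/\mathsf E|G_0|$ given the directions, and $(\mathsf E|G_0|)^2\ge D-1$. By Jensen's inequality, the positive exponential moments of $|X_j|^2$ are at most those of $\Sigma_j\chi_D^2/(D-1)$. The Chernoff bound for $\chi^2_D$ gives
$$\Pr\big[|X_j|^2>(1+\theta)\Sigma_j\big]\le e^{-\Omega(D)}=o(1/H).$$
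A union bound over $j$ completes the proof. □

**Proof of Theorem 3.** For (a), Lemmas 5 and 6 show that with probability $1-o(1)$, every $u_j$ lies within distance $(1+\varepsilon/2)\sigma\Delta^{j/D}$ of $q$. The expected number of points of $L_j$ in this ball is $((1+\varepsilon/2)\sigma)^D$. By Markov's inequality, the number exceeds $\omega$ with probability $e^{-\Omega(D)}=o(1/H)$.

For (b), let $V(L_H)$ be the chosen set. The higher levels are independent thinnings of $L_H$, so we may count them among the random bits of the rule. Let $\Pi$ be a Poisson process of intensity $\Delta^{-H}$, and put $\pi(x)=\Pr[x\in V(\Pi\cup\{x\})]$. The Mecke equation [14] states that, for nonnegative measurable $F$,
$$\mathsf E\sum_{x\in\Pi}F(x,\Pi)=\Delta^{-H}\int\mathsf E\,F(x,\Pi\cup\{x\})\,d\nu(x).$$
Applied to the probability that $x$ is chosen, it gives
$$\int\pi\,d\nu\le\omega\Delta^H.\tag{5}$$

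By Lemma 5, given $u_0,\dots,u_H$, the set $L_H$ is distributed as $\Pi\cup\{u_H\}$ conditioned on $\Pi\cap O_H=\emptyset$. The conditional probability of success is therefore at most
$$\min\big\{1,\ \exp(\Delta^{-H}\nu(O_H))\,\pi(u_H)\big\}.$$
At a cost of $o(1)$, we may average this expression over the ideal walk instead.

For that walk, $\Delta^{-H}\nu(O_H)\le\sum_i\Delta^{i-H}E_i$. This sum has mean at most 2, so it is at most $\sqrt D$ with probability $1-o(1)$. By Lemma 6, also $|X_H|\ge R:=(1-\varepsilon/2)\sigma\Delta^{H/D}$ with probability $1-o(1)$.

The density $f$ of $X_H$ is radial and nonincreasing. Indeed, each $Y_i$ is a mixture of uniform distributions on centered balls. This class is closed under convolution, since the overlap of two balls does not increase as their centers separate. Hence $f(x)\le|x|^{-D}$. By (5), the success probability is at most
$$o(1)+e^{\sqrt D}R^{-D}\omega\Delta^H\le o(1)+e^{\sqrt D}\Big(\frac{1-\varepsilon}{1-\varepsilon/2}\Big)^D=o(1).\qquad\square$$

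## 7 Conclusion

For a well-formed RCT with $2\le\Delta\le\delta$, the worst-case coverage has exponent $\log_2\log_\Delta\delta\pm O(1)$. The quantity $\log_\Delta\delta$ is the number of levels over which parent links can keep roughly the same length, and the drift accumulates over that many steps. Numerical pruning within a top-down search does not remove it. Polynomial dependence on $\delta$ requires $p\Delta\ge\delta^{\Omega(1)}$.

These conclusions agree with the preference for short trees observed in [1]. However, the lower bounds are asymptotic and the constants in Theorem 2 are large, so they do not predict running times on particular data sets. We have not determined the additive constant in the exponent. The bounds can also leave a gap when $p$ is superpolynomial in $\Delta$ but $O(\log^2n)$.
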